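\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Maximum Principle for Active Learning of Flows from Curve Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Informative trajectories for learning a flow can be planned by minimizing the regularized posterior variance of a Gaussian process observed along the whole curve. Reichel and Hirche recently gave a Pontryagin-type necessary condition for this problem. In this paper, we give a short, self-contained proof of their theorem. The regularization parameter is fixed and positive, the kernels are $C^1$, and the optimal trajectory lies in the interior of the state space. The dynamics are continuous, Lipschitz in the state, and differentiable in the state along that trajectory. The proof freezes the regressors at their optimal values. This yields an explicit upper bound on the cost that is tight at the optimum, so no implicit function has to be followed along a variation. The argument also constructs a costate from a linear differential equation, whereas the original theorem assumes that a costate is given.
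\end{abstract}

\section{Introduction}
Active learning of a control system is the choice of inputs whose trajectories reveal as much as possible about its dynamics. If the unknown flow is modeled by a Gaussian process (GP), a trajectory can be rated by the variance that remains after observing it. This cost couples all instants of time through the inverse of a kernel operator, so it is not a running cost of the usual kind.

Several related problems have been studied. The planners in~\cite{buisson} steer the system towards points of high variance. For finitely many freely placed measurements, \cite{gorodetsky} minimizes the integrated posterior variance by gradient methods. In~\cite{neuberger}, the posterior covariance is differentiated with respect to the parameters of a sensor path, and \cite{cheng} applies Pontryagin's principle to mobile sensors that estimate a diffusion-advection process. Reichel and Hirche~\cite{RH} condition the GP on a continuous-time trajectory of the system itself. Their main theoretical result is a maximum principle for the regularized problem~\cite[Thm.~IV.3]{RH}.

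Their proof, the only one we know of, tracks how the optimal regressors move with the trajectory. It differentiates the cost jointly in trajectory and regressors, applies the implicit function theorem in Banach spaces, and imports a sensitivity theorem for needle variations. An argument by contradiction then controls the products of the remainders.

The contribution of this paper is a proof in which the regressors do not move. Expanding one square bounds the cost from above by a double integral of kernel values. Taylor's formula, Gronwall's inequality and an integration by parts then give the maximum condition for an explicit costate. The statement of~\cite{RH} follows because the kernel operator is self-adjoint. As in~\cite{RH}, the regularization parameter is fixed and positive and no state constraint is active. Our regularity assumptions, (A1) and (A2) below, are weaker than those used in the proof there. We use neither a result of~\cite{RH} nor the classical maximum principle.

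The ingredients are known. Freezing an inner minimizer is the elementary half of Danskin's envelope theorem~\cite{danskin} and is closely related to variable projection~\cite{golub}. Joint minimization over a design and a linear estimator is used in~\cite{sagnol}. The cost in~\cite{RH} is itself derived as a minimum over regressors, although the proof of the maximum principle there does not exploit this. Necessary conditions from smooth upper bounds are treated in~\cite{mordukhovich}. Our treatment of the dynamics is the cost increment method of Rozonoer~\cite{rozonoer}, applied to the needle variations of~\cite{pontryagin}.

\section{Problem Statement}
Fix a state space $\mathcal X\subset\mathbb R^n$, a compact control set $\mathcal U\subset\mathbb R^m$, a horizon $M>0$ and a regularization parameter $\alpha>0$. Let $x_1,\dots,x_N\in\mathcal X$ be test points with weights $w_i\ge0$. We assume:
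\begin{itemize}
\item[(A1)] The kernels $k_1,\dots,k_n\in C^1(\mathcal X\times\mathcal X)$ are symmetric and positive semidefinite.
\end{itemize}
We write $\ip{\cdot}{\cdot}$ for the inner product of $L^2([0,M])$ and $\sum_{i,j}$ for $\sum_{i=1}^N\sum_{j=1}^n$. For a continuous curve $x:[0,M]\to\mathcal X$, set
\begin{align*}
b_{ij}(x)(t)&:=k_j(x_i,x(t)),\\
(R_j(x)a)(t)&:=\int_0^M k_j(x(t),x(s))\,a(s)\,ds+\alpha a(t).
\end{align*}
By (A1), $R_j(x)$ is bounded and self-adjoint on $L^2$ with $R_j(x)\ge\alpha I$. Hence the \emph{regressors}
\[
l_{ij}(x):=R_j(x)^{-1}b_{ij}(x)
\]
are well defined. The optimal control problem is to minimize
\begin{subequations}\label{eq:ocp}
\begin{equation}
J(x):=\sum_{i,j}w_i\bigl(k_j(x_i,x_i)-\ip{b_{ij}(x)}{l_{ij}(x)}\bigr)
\end{equation}
over measurable controls $u:[0,M]\to\mathcal U$, subject to
\begin{equation}
\dot x(t)=\tilde f(t,x(t),u(t)),\qquad x(0)=x_0 .
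\end{equation}
\end{subequations}
For fixed $\alpha$, both planning problems of~\cite{RH} have this form. Let $f$ be the known vector field and $\mu$ the GP mean. The fixed end time problem~\cite[(11)]{RH} has $\tilde f=f+\mu$, with $M$ as its end time. The time-rescaled problem~\cite[(16)]{RH} has
\[
\tilde f(t,y,\omega)=\frac{f(y,\omega)+\mu(y)}{L_kt+\beta_k\sqrt{\sum_jk_j(y,y)}}
\]
with constants $L_k$ and $\beta_k$.

Throughout, $(u^*,x^*)$ is an optimal solution of~\eqref{eq:ocp} and $a^*_{ij}:=l_{ij}(x^*)$. About the dynamics we assume:
\begin{itemize}
\item[(A2)] For some $\delta>0$, the tube
\[
\mathcal T:=\{(t,y):0\le t\le M,\ |y-x^*(t)|\le\delta\}
\]
lies in $[0,M]\times\mathcal X$. On $\mathcal T\times\mathcal U$, $\tilde f$ is continuous and $L$-Lipschitz in the state. For a.e.\ $t$, the map $\tilde f(t,\cdot,u^*(t))$ is differentiable at $x^*(t)$.
\end{itemize}
The Jacobian $A(t):=\tilde f_x(t,x^*(t),u^*(t))$ is then measurable and bounded by $L$. The proof in~\cite{RH} uses $C^2$ kernels and dynamics that are $C^1$ in the state, and it varies $x^*$ in an open set of curves~\cite[Thms.~IV.2 and A.1]{RH}. That setting satisfies (A1) and (A2).

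\section{Transformation of the Problem}
In this section, we bound the increment of $J$, to first order, by a linear functional of the increment of the trajectory. We then express this functional through the dynamics.

\subsection{Objective}
For bounded measurable $h:[0,M]\to\mathbb R^n$, define
\begin{align*}
b'_{ij}[h](t)&:=\partial_2k_j(x_i,x^*(t))h(t),\\
(R'_j[h]a)(t)&:=\int_0^M\bigl[\partial_1k_j(x^*(t),x^*(s))h(t)\\
&\qquad+\partial_2k_j(x^*(t),x^*(s))h(s)\bigr]a(s)\,ds,
\end{align*}
where $\partial_1,\partial_2$ denote row gradients. The first-order Taylor remainder of a $C^1$ function is uniform on compact sets. Thus, in the $L^2$ norm and the operator norm, respectively,
\begin{equation}\label{eq:taylor}
\begin{aligned}
b_{ij}(x^*+h)&=b_{ij}(x^*)+b'_{ij}[h]+o(\|h\|_\infty),\\
R_j(x^*+h)&=R_j(x^*)+R'_j[h]+o(\|h\|_\infty).
\end{aligned}
\end{equation}
Next, we introduce the residuals $\rho_{ij}$ of the optimal regression and a function $\gamma\in L^2([0,M];\mathbb R^n)$:
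\begin{align*}
\rho_{ij}(y)&:=k_j(x_i,y)-\int_0^Mk_j(x^*(s),y)\,a^*_{ij}(s)\,ds,\\
\gamma(t)&:=2\sum_{i,j}w_i\,a^*_{ij}(t)\,\nabla\rho_{ij}(x^*(t)).
\end{align*}
Since $\partial_1k_j(y,z)=\partial_2k_j(z,y)$, exchanging $s$ and $t$ shows that the two terms of $R'_j[h]$ contribute equally to $\ip{a^*_{ij}}{R'_j[h]a^*_{ij}}$. Consequently,
\begin{multline}\label{eq:gamma}
\sum_{i,j}w_i\bigl(2\ip{b'_{ij}[h]}{a^*_{ij}}-\ip{a^*_{ij}}{R'_j[h]a^*_{ij}}\bigr)\\[-6pt]
=\int_0^M\gamma^Th\,dt .
\end{multline}

\begin{proposition}\label{prop:freeze}
Under (A1) and (A2), for continuous $h$ with $\|h\|_\infty\to0$,
\[
J(x^*+h)-J(x^*)\le-\int_0^M\gamma^Th\,dt+o(\|h\|_\infty).
\]
\end{proposition}
\begin{IEEEproof}
Fix $i,j$, omit these indices, and put $x=x^*+h$. Expanding $\ip{l(x)-a^*}{R(x)(l(x)-a^*)}\ge0$ with $R(x)l(x)=b(x)$ gives
\[
\ip{b(x)}{l(x)}\ \ge\ 2\ip{b(x)}{a^*}-\ip{a^*}{R(x)a^*},
\]
with equality at $x=x^*$. Subtract this equality and insert~\eqref{eq:taylor}:
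\begin{multline*}
\ip{b(x)}{l(x)}-\ip{b(x^*)}{a^*}\\
\ge2\ip{b'[h]}{a^*}-\ip{a^*}{R'[h]a^*}+o(\|h\|_\infty).
\end{multline*}
Multiply by $-w_i\le0$, sum over $i,j$, and use~\eqref{eq:gamma}.
\end{IEEEproof}

\subsection{Dynamics}
Let the \emph{costate} $p$ be the unique absolutely continuous solution of the linear equation
\begin{equation}\label{eq:costate}
-\dot p(t)=A(t)^Tp(t)+\gamma(t),\qquad p(M)=0 .
\end{equation}
If $h$ is absolutely continuous on $[\tau,M]$, then $\frac{d}{dt}(p^Th)=p^T(\dot h-Ah)-\gamma^Th$ a.e.\ on this interval. Integrating, we get
\begin{equation}\label{eq:parts}
\int_\tau^M\!\gamma^Th\,dt=p(\tau)^Th(\tau)+\int_\tau^M\!p^T(\dot h-Ah)\,dt .
\end{equation}

\section{Gradients \& Pontryagin's Maximum Principle}
In this section, we state the maximum principle both for $p$ and for the costates considered in~\cite{RH}. The latter require some notation. For $\omega\in\mathcal U$, put
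\[
\Delta_\omega(t):=\tilde f(t,x^*(t),\omega)-\tilde f(t,x^*(t),u^*(t)).
\]
Given $\hat t\in[0,M]$, let $v=0$ on $[0,\hat t)$ and
\begin{equation}\label{eq:v}
\dot v=Av\ \text{ on }[\hat t,M],\qquad v(\hat t)=\Delta_\omega(\hat t).
\end{equation}
By~\eqref{eq:taylor}, the product rule and the rule for differentiating an inverse, $l_{ij}=R_j^{-1}b_{ij}$ has at $x^*$ the derivative
\begin{equation}\label{eq:Dl}
Dl_{ij}(h)=R_j(x^*)^{-1}\bigl(b'_{ij}[h]-R'_j[h]a^*_{ij}\bigr).
\end{equation}
In~\cite{RH}, this derivative is introduced for continuous $h$ and then evaluated at $v$, which may jump. Formula~\eqref{eq:Dl} covers such directions, and it is the only extension that is continuous in the $L^2$ norm of $h$.

The adjoint equation~\cite[(18)]{RH} requires of an absolutely continuous $q:[0,M]\to\mathbb R^n$ that
\begin{equation}\label{eq:q}
-\dot q^Tv=q^TAv+S_v\ \text{ a.e.\ on }[0,M],\quad q(M)=0,
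\end{equation}
where\footnote{The upper limit $m$ of the sum over $j$ in~\cite[(18)]{RH} is read as $n$, the number of kernels.}
\[
S_v:=\sum_{i,j}w_i\bigl(b'_{ij}[v]\,a^*_{ij}+b_{ij}(x^*)\,Dl_{ij}(v)\bigr).
\]

\begin{theorem}[Maximum Principle]\label{thm:pmp}
Let $(u^*,x^*)$ be optimal for~\eqref{eq:ocp} with fixed $\alpha>0$, and assume (A1) and (A2). There is a set $E\subset[0,M]$ of full measure such that the following holds for all $\hat t\in E$ and $\omega\in\mathcal U$.\footnote{The proof is given in the appendix.}
\begin{itemize}
\item[(a)] The solution $p$ of~\eqref{eq:costate} satisfies
\[
p(\hat t)^T\tilde f(\hat t,x^*(\hat t),\omega)\le p(\hat t)^T\tilde f(\hat t,x^*(\hat t),u^*(\hat t)).
\]
\item[(b)] Every solution $q$ of~\eqref{eq:q}, with $v$ from~\eqref{eq:v}, satisfies
\[
q(\hat t)^T\tilde f(\hat t,x^*(\hat t),\omega)\le q(\hat t)^T\tilde f(\hat t,x^*(\hat t),u^*(\hat t)).
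\]
\end{itemize}
\end{theorem}

Part (b) contains~\cite[Thm.~IV.3]{RH}, which assumes that a single $q$ solves~\eqref{eq:q} for all pairs $(\hat t,\omega)$. Part (a) needs no solvability assumption, and its proof uses neither $v$ nor $Dl_{ij}$. These objects enter (b) only because its hypothesis mentions them. In particular, we never need the difference quotients of the trajectories to converge to $v$. The proof in~\cite{RH} uses this convergence in $L^\infty([0,M])$, where it fails if $v$ jumps, because the quotients are continuous.

\section{Example}
In this section, we show that~\eqref{eq:q} can be unsolvable while part (a) still determines the optimal control. The example is not needed for the proof.

\subsection{Setup}
Let $n=N=M=1$, $\mathcal X=\mathbb R$, $\mathcal U=[0,1]$, $\dot x=u$ and $x_0=0$. Take the linear kernel $k(y,z)=yz$, $x_1=w_1=1$ and $\alpha=2/3$. Then $b(x)=x$ and
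\[
l(x)=\frac{x}{\alpha+\ip{x}{x}},\qquad J(x)=\frac{\alpha}{\alpha+\ip{x}{x}} .
\]
Since $0\le x(t)\le t$, the optimum is $u^*=1$, with $x^*(t)=a^*(t)=t$.

\subsection{Results}
We find $\rho(y)=\frac23y$, $\gamma(t)=\frac43t$ and $p(t)=\frac23(1-t^2)$. As $p>0$ on $[0,1)$, the maximum in part (a) is attained only at the control value $1$.

For $\omega=0$ and $0<\hat t<1$, we have $v=-\mathbf 1_{[\hat t,1]}$ and $Dl(v)=v-2\ip{x^*}{v}x^*$, so
\[
S_v(t)=2t\,v(t)+(1-\hat t^2)\,t^2 .
\]
On $(0,\hat t)$, equation~\eqref{eq:q} reads $0=(1-\hat t^2)t^2$, so it has no solution. Its integrated form does hold for $p$, since $\int_0^1S_v\,dt=-\frac23(1-\hat t^2)=p(\hat t)v(\hat t)$.

\section{Conclusion}
The regularized posterior variance is a minimum over regressors, so an optimal trajectory remains optimal when the regressors are frozen. Under (A1) and (A2), this reduces the maximum principle of Reichel and Hirche to an elementary increment estimate. It also provides a costate that is computed from the optimal regressors by one backward integration. Like the original theorem, the result concerns fixed $\alpha>0$ and makes no claim about the limit $\alpha\to0$.

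\section*{Use of Artificial Intelligence}
The proofs and the text of this paper were produced by the AI model Claude.

\section*{Appendix}
\begin{IEEEproof}[Proof of Thm.~\ref{thm:pmp}(a)]
Let $E$ be the set of Lebesgue points in $(0,M)$ of the bounded measurable function $t\mapsto\tilde f(t,x^*(t),u^*(t))$. It has full measure and does not depend on $\omega$. Fix $\hat t\in E$ and $\omega\in\mathcal U$. Since $p$ and $\tilde f(\cdot,x^*(\cdot),\omega)$ are continuous, $\hat t$ is also a Lebesgue point of $p^T\Delta_\omega$.

For small $\varepsilon>0$, let $u_\varepsilon$ equal $\omega$ on $I_\varepsilon:=[\hat t,\hat t+\varepsilon]$ and $u^*$ elsewhere, and write its trajectory as $x^*+h_\varepsilon$. While this trajectory stays in $\mathcal T$,
\[
|\dot h_\varepsilon|\le L|h_\varepsilon|+\mathbf 1_{I_\varepsilon}|\Delta_\omega|,\qquad h_\varepsilon(0)=0 .
\]
Gronwall's inequality gives $|h_\varepsilon|\le C\varepsilon$ with $C:=e^{LM}\|\Delta_\omega\|_\infty$. For $C\varepsilon<\delta$, the trajectory therefore cannot leave $\mathcal T$. It exists on all of $[0,M]$ and obeys this bound there.

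Write $\dot h_\varepsilon-Ah_\varepsilon=\mathbf 1_{I_\varepsilon}\Delta_\omega+e_\varepsilon$, where
\[
e_\varepsilon:=\tilde f(t,x^*+h_\varepsilon,u_\varepsilon)-\tilde f(t,x^*,u_\varepsilon)-Ah_\varepsilon .
\]
Then $|e_\varepsilon|/\varepsilon\le2LC$. For each $t\ne\hat t$, we have $u_\varepsilon(t)=u^*(t)$ once $\varepsilon$ is small. The differentiability in (A2) thus gives $e_\varepsilon(t)/\varepsilon\to0$ for a.e.\ $t$, and $\int_0^M|e_\varepsilon|\,dt=o(\varepsilon)$ by dominated convergence.

Optimality, Proposition~\ref{prop:freeze} and~\eqref{eq:parts} with $\tau=0$ now yield
\begin{align*}
0\le J(x^*+h_\varepsilon)-J(x^*)&\le-\int_0^M\gamma^Th_\varepsilon\,dt+o(\varepsilon)\\
&=-\int_{I_\varepsilon}p^T\Delta_\omega\,dt+o(\varepsilon).
\end{align*}
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $p(\hat t)^T\Delta_\omega(\hat t)\le0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:pmp}(b)]
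The operator $R_j(x^*)^{-1}$ is self-adjoint and maps $b_{ij}(x^*)$ to $a^*_{ij}$. So~\eqref{eq:Dl} gives
\[
\ip{b_{ij}(x^*)}{Dl_{ij}(v)}=\ip{a^*_{ij}}{b'_{ij}[v]-R'_j[v]a^*_{ij}},
\]
and~\eqref{eq:gamma} shows that $\int_0^MS_v\,dt=\int_0^M\gamma^Tv\,dt$. By the definition of $v$, equation~\eqref{eq:q} says that $S_v=0$ a.e.\ on $[0,\hat t)$ and $S_v=-\frac{d}{dt}(q^Tv)$ a.e.\ on $[\hat t,M]$. Using $q(M)=0$ and then~\eqref{eq:parts} with $\tau=\hat t$ and $h=v$, we obtain
\[
q(\hat t)^Tv(\hat t)=\int_0^M\!S_v\,dt=\int_{\hat t}^M\!\gamma^Tv\,dt=p(\hat t)^Tv(\hat t).
\]
Since $v(\hat t)=\Delta_\omega(\hat t)$, part (a) gives $q(\hat t)^T\Delta_\omega(\hat t)\le0$.
\end{IEEEproof}

\end{document}
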